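# Sharp Worst-Case Residual Bounds for Modified Inertial and Multistep Mann Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic worst-case residual, with its exact constant, of every stable constant-coefficient multistep Mann method for nonexpansive mappings in Hilbert space. The residual is measured where the mapping is evaluated, and plane rotations are asymptotically extremal. We then examine the modified inertial term of Ugwunnadi, Motsa, Khan and Abbas. In the anchor-free fixed point case of their method, with constant parameters, this term strictly worsens the worst case. With its sign reversed and its size unrestricted, it can reduce the asymptotic constant by any factor. We also give matching bounds for variable parameters with nondecreasing relaxation, for unconstrained monotone variational inequalities without anchor, and for the anchored fixed point case with prescribed parameters.

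2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 65K15.

*Keywords.* Inertial algorithm; Nonexpansive mapping; Extragradient method; Worst-case rate; Lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and $G:H\to H$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$. For a nonempty closed convex set $C\subset H$, the variational inequality problem asks for $x^*\in C$ with $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in C$.

For monotone $L$-Lipschitz $G$, this problem is solved by the extragradient method of Korpelevich [11] and by its subgradient version, due to Censor et al. [4]. Kraikaew and Saejung [12] added an anchor and a fixed point step and obtained strong convergence. Following Polyak [17] and Alvarez and Attouch [1], such methods are often given an inertial term $\theta_n(x_n-x_{n-1})$. Ugwunnadi et al. [18] used the opposite sign. For demimetric mappings $T_i$, a class containing the nonexpansive mappings with a fixed point, they studied

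$$\begin{cases}w_n=x_n+\theta_n(x_{n-1}-x_n),\quad y_n=P_C(w_n-\tau Gw_n),\\ H_n=\{x:\langle w_n-\tau Gw_n-y_n,x-y_n\rangle\le0\},\quad z_n=P_{H_n}(w_n-\tau Gy_n),\\ x_{n+1}=\alpha_nx_n+\beta_n\big((1-\lambda_n)z_n+\lambda_n\sum_i\gamma_iT_iz_n\big)+(1-\alpha_n-\beta_n)u,\end{cases}\tag{1}$$

where $0<\tau L<1$, $0<\theta_n<\beta_n\le\frac12$, and the positive weights $\gamma_i$ sum to $1$. They assert in [18, Section 3], without a quantitative result, that this *modified inertial* term makes convergence faster.

To isolate the effect of the term, take $C=H$ and remove the anchor, so that $\alpha_n+\beta_n=1$. With $w_n$ as above, the cases $G=0$, $T_i=T$ and $T_i=I$ become, respectively,

$$x_{n+1}=(1-\beta_n)x_n+\beta_n\big((1-\lambda_n)w_n+\lambda_nTw_n\big),\tag{2}$$

$$x_{n+1}=(1-\beta_n)x_n+\beta_n\big(w_n-\tau G(w_n-\tau Gw_n)\big).\tag{3}$$

We always start from $x_{-1}=x_0$. A problem is *normalized* if it has a solution $x^*$ with $\|x_0-x^*\|\le1$. Put

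$$\varrho_N=\left(\frac{N^N}{(N+1)^{N+1}}\right)^{1/2}\sim(eN)^{-1/2}.$$

Without inertia, the following sharp estimate is known.

**Theorem 1.1.** (Gu and Yang [10]) *If $T$ is nonexpansive, the problem is normalized and $x_{n+1}=\frac12(x_n+Tx_n)$, then $\|x_N-Tx_N\|\le2\varrho_N$ for all $N\ge1$.*

This is stated in [10] for the proximal point method in Euclidean space. It passes to $H$ on composing $T$ with the projection onto the span of $x^*,x_0,\dots,x_{N+1}$. Lieder [13] obtained sharp bounds for further relaxation parameters.

For inertial iterations, Maulén et al. [15] proved a best-iterate bound of order $N^{-1/2}$, and Cortild and Peypouquet [5] tested parameter conditions on rotations. Golowich et al. [8] gave lower bounds of order $N^{-1/2}$ for stationary multistep methods in monotone games. For the extragradient method with $\tau L\le1/\sqrt2$, Gorbunov et al. [9] proved $\tau^2\|Gx_N\|^2\le((1-\tau^2L^2)(N+1))^{-1}$ on normalized problems. We know of no earlier determination of the exact constant for a constant-parameter inertial Mann method.

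In this paper, we find that constant for all stable multistep methods with constant coefficients (Theorem 3.1), including those whose rate is slower than $N^{-1/2}$. The formula measures the loss caused by modified inertia in (2). It also gives the largest gain obtainable from fixed convex combinations of a given number of earlier iterates. We then show that variable parameters in $[0,1]$, with $\lambda_n$ positive and nondecreasing, cannot improve Theorem 1.1 for any $N$. Asymptotic counterparts follow for (3) and for the anchored form of (2).

## 2. Preliminaries

**Definition 2.1.** Let $a,b,c$ be real polynomials of degree at most $m$, with coefficients $a_j,b_j,c_j$, such that $a(1)+b(1)=c(1)=1$. The associated *multistep Mann method* is

$$w_n=\sum_{j=0}^mc_jx_{n-j},\qquad v_n=Tw_n,\qquad x_{n+1}=\sum_{j=0}^m(a_jx_{n-j}+b_jv_{n-j})\quad(n\ge0),\tag{4}$$

where $x_n=w_n=v_n=x_0$ for $n<0$. Put $p(\zeta)=1-\zeta a(\zeta)$ and $q(\zeta)=\zeta b(\zeta)c(\zeta)$. The method is *stable* if

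$$p(\zeta)\ne tq(\zeta)\quad\text{whenever }|\zeta|\le1,\ |t|\le1,\ (\zeta,t)\ne(1,1).$$

Stability is necessary for convergence from arbitrary starting values. Indeed, if it fails at $(\zeta,t)$, then $x_n=\zeta^{-n}$ satisfies the recursion for $Tx=tx$ on $\mathbb C=\mathbb R^2$ and does not converge to a fixed point.

For a stable method, $p$ has no zero in the closed unit disc. The function $f=q/p$ satisfies $f(0)=0$, $f(1)=1$, and $|f|<1$ at all other points of that disc. By Schwarz's lemma, $\mu:=f'(1)\ge1$. Define the integer $k\ge1$ and the numbers $\kappa,\sigma>0$ by

$$1-|f(e^{i\varphi})|^2\sim\kappa\varphi^{2k}\quad(\varphi\to0),\qquad\sigma=\frac{\kappa}{\mu^{2k+1}}.\tag{5}$$

Write $Ds_n=s_{n-1}$ and $\Delta=1-D$. If $F$ is holomorphic near the closed unit disc, its Taylor coefficients decay exponentially. Its Taylor series therefore defines $F(D)$ on sequences that are constant for $n<0$, and $F\mapsto F(D)$ respects products.

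The next lemma is a form of Dahlquist's G-stability theorem [6]; see also Baiocchi and Crouzeix [2]. We include a proof because we need the exact remainder.

**Lemma 2.2.** *For a stable method, write $f=Q/P$ with $P,Q$ real and coprime and $P(1)=Q(1)=1$. Let $d=\max\{\deg P,\deg Q\}$. There are a real polynomial $\psi$, with $\psi(1)=1$ and no zero in the closed unit disc, and a positive definite matrix $(M_{ij})_{0\le i,j<d}$ with $\sum M_{ij}=\mu$, having the following property. For every sequence $s$ in $H$, the form $E_n(s)=\sum M_{ij}\langle s_{n-i},s_{n-j}\rangle$ satisfies*

$$E_n(s)-E_{n-1}(s)=\|P(D)s_n\|^2-\|Q(D)s_n\|^2-\kappa\|\Delta^k\psi(D)s_n\|^2,\tag{6}$$

$$\|(P-Q)(D)s_n\|^2\le\mu E_n(\Delta s).\tag{7}$$

*Proof.* By the Fejér–Riesz theorem, $|P|^2-|Q|^2=|g|^2$ on the unit circle, where $g$ is a real polynomial of degree at most $d$ with no zero in the open disc. By stability and (5), we may take $g=\sqrt\kappa\,(1-\zeta)^k\psi$ with $\psi$ as stated. The left side below vanishes when $\zeta\eta=1$, so

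$$P(\zeta)P(\eta)-Q(\zeta)Q(\eta)-g(\zeta)g(\eta)=(1-\zeta\eta)\sum_{0\le i,j<d}M_{ij}\zeta^i\eta^j$$

for a real symmetric matrix $M$. Replacing $\zeta^i\eta^j$ by $\langle s_{n-i},s_{n-j}\rangle$ gives (6).

Given real numbers $s_{1-d},\dots,s_0$, extend them by $P(D)s_n=0$ for $n\ge1$. Then $s_n\to0$, since $P$ has no zero in the closed disc. Summing (6) gives $E_0(s)\ge\sum_{n\ge1}|Q(D)s_n|^2$. If $E_0(s)=0$, the coprime polynomials $z^dP(1/z)$ and $z^dQ(1/z)$ in the forward shift both annihilate $(s_n)_{n\ge1-d}$. Bézout's identity then forces $s=0$. Thus $M$ is positive definite.

Setting $\eta=1$ gives $P-Q=(1-\zeta)\sum M_{ij}\zeta^i$. Hence $\sum M_{ij}=Q'(1)-P'(1)=\mu$, and (7) is the Cauchy–Schwarz inequality for $M$. □

**Lemma 2.3.** *Let $k\ge1$, and let $\mathcal A,\mathcal B:(0,1]\to[0,\infty)$ be nonincreasing with $\mathcal A\le1$. Suppose that, as distributions on $(0,1)$,*

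$$\mathcal A'+\mathcal A/k\le\mathcal A-\mathcal B,\qquad\mathcal B'+\mathcal B/k\le\mathcal A-\mathcal B.\tag{8}$$

*Then $\mathcal B(1)\le e^{-1/k}$.*

*Proof.* The first inequality gives $\mathcal B\le1-\mathcal A'$, so $\mathcal B$ is integrable. Hence $t\mathcal B(t)\le\int_0^t\mathcal B\to0$ as $t\to0$. For $V=e^{t/k}\big((1-t)\mathcal A+t\mathcal B\big)$ we have

$$V'=e^{t/k}\big((1-t)(\mathcal A'+\mathcal A/k)+t(\mathcal B'+\mathcal B/k)-\mathcal A+\mathcal B\big)\le0.$$

Therefore $e^{1/k}\mathcal B(1)\le V(1-)\le V(0+)\le1$. □

**Lemma 2.4.** (Lieder [14]) *If $S$ is nonexpansive, $Sx^*=x^*$ and $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Sx_n$, then $\|x_N-Sx_N\|\le2\|x_0-x^*\|/(N+1)$.*

## 3. Main Results

For a method (4), let $R_N$ be the supremum of $\|w_N-Tw_N\|$ over all normalized nonexpansive fixed point problems in all Hilbert spaces. Both $w_N$ and $x_N$ are computed from $N$ evaluations of $T$.

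**Theorem 3.1.** *For every stable method (4), with $k$ and $\sigma$ given by (5),*

$$R_N\sim(ek\sigma N)^{-1/(2k)}\qquad(N\to\infty),$$

*and plane rotations attain this value asymptotically. The supremum of $\|x_N-Tx_N\|$ over the same problems is at least $(1-o(1))R_N$ and is $O(R_N)$.*

*Proof.* Translate so that $x^*=0$. All $O$- and $o$-estimates are uniform in $H$, $T$ and $x_0$. We divide the proof into five steps.

**Step 1. Two energy inequalities.** The two linear relations in (4) hold for all $n\in\mathbb Z$, so $w=f(D)v$. Put $s=P(D)^{-1}v$. Then $v=P(D)s$, $w=Q(D)s$, and $s_n=x_0$ for $n<0$. Define

$$\xi=\psi(D)s,\qquad A_n=E_n(s)/\mu,\qquad B_n=E_n(\Delta s)/\mu.$$

Nonexpansiveness gives $\|v_n\|\le\|w_n\|$ for $n\ge0$ and $\|\Delta v_n\|\le\|\Delta w_n\|$ for $n\ge1$. Applying (6) to $s$ and to $\Delta s$, we get

$$A_{n-1}-A_n\ge\frac\kappa\mu\|\Delta^k\xi_n\|^2\ \ (n\ge0),\qquad B_{n-1}-B_n\ge\frac\kappa\mu\|\Delta^{k+1}\xi_n\|^2\ \ (n\ge1).\tag{9}$$

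Also $A_{-1}=\|x_0\|^2\le1$, and (7) gives

$$\|w_N-Tw_N\|^2\le\mu^2B_N.\tag{10}$$

**Step 2. Estimates of the correct order.** Put $\omega=(\mu/(k\kappa N))^{1/(2k)}$. By (9) and the positive definiteness of $M$, we have $\|s_n\|=O(1)$ and $\sum_n\|\Delta^k\xi_n\|^2=O(1)$. Since $1/\psi$ has summable coefficients, $\sum_n\|\Delta^ks_n\|^2=O(1)$ too. These are the cases $j=0$ and $j=k$ of

$$\sum_{n=0}^N\|\Delta^js_n\|^2=O(N\omega^{2j}),\qquad0\le j\le k.\tag{11}$$

For $0<j<k$, let $J=\lceil1/\omega\rceil$ and $U=(J^{-1}\sum_{i=0}^{J-1}D^i)^j$. The absolute values of the coefficients of $\Delta^jU$ sum to at most $(2/J)^j$. Moreover $1-U=\Delta K$, where the coefficients of $K$ are nonnegative and sum to at most $jJ$. The identity

$$\Delta^js=\Delta^jU\sum_{i=0}^{k-j-1}(1-U)^is+K^{k-j}\Delta^ks$$

bounds the sum in (11) by $O(NJ^{-2j}+J^{2k-2j})$. This proves (11).

Since $B_n$ is nonincreasing for $n\ge0$, the case $j=1$ gives

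$$B_N\le\frac1{N+1}\sum_{n=0}^NB_n=O\big((N+1)^{-1/k}\big).\tag{12}$$

Fix $\varepsilon\in(0,1)$. By (9) and (12),

$$\sum_{n>\varepsilon N/2}\|\Delta^{k+1}\xi_n\|^2=O(\omega^2)=O(N\omega^{2k+2}).$$

The earlier terms of $\Delta^{k+1}\xi$ are bounded. Their contribution to $\Delta^{k+1}s=\psi(D)^{-1}\Delta^{k+1}\xi$ is therefore exponentially small at indices $n\ge\varepsilon N$. Thus, for each fixed $\varepsilon$,

$$\sum_{\varepsilon N\le n\le N}\big(\|\Delta^js_n\|^2+\|\Delta^j\xi_n\|^2\big)=O(N\omega^{2j}),\qquad0\le j\le k+1.\tag{13}$$

**Step 3. The sharp upper bound.** Fix a real $\chi\in C_c^\infty(0,1)$. Put $\chi_n=\chi(n/N)$ and $\eta_n=\chi_n\xi_n$, and write $[X]=N^{-1}\sum_n\chi_n^2X_n$ for a real sequence $X$.

Apply the inequality $r^j\ge jr-(j-1)$ to $r=|1-e^{i\varphi}|^2/\omega^2$. Parseval's identity gives

$$\omega^{-2j}\|\Delta^j\eta\|_{\ell^2}^2\ge j\omega^{-2}\|\Delta\eta\|_{\ell^2}^2-(j-1)\|\eta\|_{\ell^2}^2,\qquad j\ge1.\tag{14}$$

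By the Leibniz formula,

$$\Delta^j\eta_n=\sum_{i=0}^j\binom ji(\Delta^i\chi_n)(\Delta^{j-i}\xi_{n-i}).$$

Here $\Delta^i\chi_n=O(N^{-i})$, and $N\omega\to\infty$. So (13) shows that the terms with $i\ge1$ have $\ell^2$-norm $o(\sqrt N\omega^j)$. Hence

$$N^{-1}\|\Delta^j\eta\|_{\ell^2}^2=[\|\Delta^j\xi\|^2]+o(\omega^{2j}),\qquad0\le j\le k+1.$$

Next, $A_n$ and $\|\xi_n\|^2$ are quadratic forms in $s_n,\dots,s_{n-d}$ that agree on constant sequences. Their difference is thus

$$O\Big(\max_{0\le i\le d}\|s_{n-i}\|\,\max_{0\le i\le d}\|\Delta s_{n-i}\|\Big).$$

The same holds for $B_n-\|\Delta\xi_n\|^2$, with $\Delta s$ in place of $s$. By (13) and the Cauchy–Schwarz inequality, $[\|\xi\|^2]=[A]+O(\omega)$ and $[\|\Delta\xi\|^2]=[B]+O(\omega^3)$. Now (14) becomes

$$\omega^{-2j}[\|\Delta^j\xi\|^2]\ge j\omega^{-2}[B]-(j-1)[A]-o(1),\qquad j=k,\ k+1.\tag{15}$$

Take any sequence of normalized problems, with $N\to\infty$, along which $\omega^{-2}B_N$ converges. By (12) and Helly's selection theorem, after passing to a subsequence,

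$$A_{\lfloor Nt\rfloor}\to\mathcal A(t),\qquad\omega^{-2}B_{\lfloor Nt\rfloor}\to\mathcal B(t)$$

pointwise and locally boundedly on $(0,1]$. The limits are nonnegative and nonincreasing, and $\mathcal A\le1$.

Multiply the inequalities in (9) by $\chi_n^2$ and $\omega^{-2}\chi_n^2$, respectively, and sum by parts. Using $\kappa/\mu=\omega^{-2k}/(kN)$ and (15), we obtain in the limit

$$\int(\chi^2)'\mathcal A\ge\frac1k\int\chi^2\big(k\mathcal B-(k-1)\mathcal A\big),\qquad\int(\chi^2)'\mathcal B\ge\frac1k\int\chi^2\big((k+1)\mathcal B-k\mathcal A\big).$$

Every nonnegative test function $\phi$ is the limit, as $\varepsilon\downarrow0$, of the squares $(\chi\sqrt{\phi+\varepsilon})^2=\phi+\varepsilon\chi^2$, where $\chi=1$ on the support of $\phi$. So (8) holds, and Lemma 2.3 gives $\mathcal B(1)\le e^{-1/k}$. The sequence of problems was arbitrary, so (10) yields

$$R_N^2\le(1+o(1))\,\mu^2\omega^2e^{-1/k}=(1+o(1))(ek\sigma N)^{-1/k}.$$

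**Step 4. The lower bound.** Let $H=\mathbb C$, $x_0=1$ and $Tx=tx$, where $t=e^{i\vartheta}$ and $\vartheta=(k\sigma N)^{-1/(2k)}$. From $w-1=f(D)(v-1)$ we get

$$\sum_{n\ge0}w_n\zeta^n=\frac{F(\zeta)}{1-tf(\zeta)},\qquad F(\zeta)=\frac{1-f(\zeta)}{1-\zeta},\qquad F(1)=\mu.$$

Choose $r_0>1$ so that $f$ is holomorphic near $\{|\zeta|\le r_0\}$ and the simple zero at $1$ is the only zero of $1-f$ there. For large $N$, Rouché's theorem gives exactly one zero $\zeta_t=re^{i\varphi}$ of $1-tf$ in this disc. It tends to $1$, and $\varphi\sim-\vartheta/\mu$. By the residue theorem,

$$w_N=\frac{F(\zeta_t)}{tf'(\zeta_t)}\zeta_t^{-N-1}+O(r_0^{-N}),$$

and the fraction tends to $1$. Since $\zeta f'(\zeta)/f(\zeta)\to\mu$ as $\zeta\to1$,

$$0=\log|f(re^{i\varphi})|=\log|f(e^{i\varphi})|+(\mu+o(1))\log r.$$

Thus $\log r\sim\kappa\varphi^{2k}/(2\mu)\sim1/(2kN)$, so $|w_N|\to e^{-1/(2k)}$. Therefore

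$$|w_N-Tw_N|\sim\vartheta e^{-1/(2k)}=(ek\sigma N)^{-1/(2k)}.$$

**Step 5. The points $x_N$.** We have $x=f_1(D)v$, where $f_1=\zeta b/p$ and $f_1(1)=1$. Hence $x-w=F_1(D)\Delta v$, where $F_1=(f_1-f)/(1-\zeta)$ is holomorphic near the closed disc. By (12), $\|\Delta v_n\|=O((n+1)^{-1/(2k)})$ for $n\ge0$, and $\Delta v_n=0$ for $n<0$. So $\|x_N-w_N\|=O(N^{-1/(2k)})$.

Since $I-T$ is $2$-Lipschitz, the upper bound for $x_N$ follows. For the rotations of Step 4 we get $|x_N|\to e^{-1/(2k)}$, which gives the lower bound. □

We now specialize to the two-step method

$$w_n=x_n+\theta(x_{n-1}-x_n),\qquad x_{n+1}=x_n+\rho(x_{n-1}-x_n)-h(w_n-Tw_n).\tag{16}$$

Method (2) with constant parameters is the case $\rho=\beta\theta$, $h=\beta\lambda$.

**Corollary 3.2.** *Let $h>0$, $|\rho|<1$ and $\theta\in\mathbb R$. Put $\nu=\frac h{1+\rho}$ and $\Lambda=\frac{1-\rho}{1+\rho}+2\theta$. If*

$$\nu\Lambda<1\quad\text{and}\quad h(1-2\theta)<1-\rho,\tag{17}$$

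*then (16) has $R_N\sim(e\sigma N)^{-1/2}$ with $\sigma=\nu(1-\nu\Lambda)$. Moreover:*

(i) *In (2), with constants $0<\theta\le1$, $0<\beta\le\frac12$ and $0<\lambda\le1$, condition (17) holds and $\sigma<\beta\lambda(1-\beta\lambda)$. The right side is the value of $\sigma$ at $\theta=0$.*

(ii) *In (2), with $\lambda=1$, $0<\beta<\frac23$ and $\theta=\frac32-\frac1\beta<0$, condition (17) holds and $\sigma=\frac{8-6\beta}{27\beta}$. This tends to infinity as $\beta\to0$.*

(iii) *For the usual inertial Mann method, that is, $\rho=\theta\ne0$, we have $\sigma<\frac14$ whenever (17) holds.*

(iv) *For the inertial proximal method of [1], that is, $h=\frac12$ and $\rho=\theta=-\alpha$, we have $\sigma=\frac{1-3\alpha}{4(1-\alpha)^3}$ when $0\le\alpha<\frac13$. At $\alpha=\frac13$, we have $R_N\sim\frac43(eN)^{-1/4}$.*

*Proof.* Here $q=h\zeta(1-\theta+\theta\zeta)$ and $p=(1-\zeta)(1+\rho\zeta)+q$, so $\mu=1/\nu$. On the unit circle, with $X=|1-\zeta|^2\in[0,4]$, expansion gives

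$$|p|^2-|q|^2=X\big((1+\rho)^2(1-\nu\Lambda)+(h\theta-\rho)X\big).\tag{18}$$

At $X=4$ the second factor equals $(1-\rho)(1-\rho-h(1-2\theta))$. Assume (17), allowing also $\nu\Lambda=1$. Then (18) is positive for $\zeta\ne1$, and $p(1)=h$, so $p$ has no zero on the circle.

These conditions persist when $h$ decreases towards $0$. At $h=0$, the only zero of $p$ in the closed disc is $1$. For small $h>0$ it moves outside, to $1+h/(1+\rho)+O(h^2)$. By the argument principle, $p$ has no zero in the closed disc for the given $h$. The maximum principle now gives stability.

By (18), if $\nu\Lambda<1$ then $k=1$ and $\kappa=(1-\nu\Lambda)/\nu^2$, which gives the formula for $\sigma$. If $\nu\Lambda=1$, then $k=2$ and $\kappa=(h\theta-\rho)/h^2$.

In (i), $\Lambda=1+2\theta-2\beta\theta/(1+\beta\theta)>1$ and $h(1-2\theta)<\frac12\le1-\rho$. Comparison with $\lambda=1$ gives

$$(1+\rho)^2(1-\nu\Lambda)\ge1-\beta+\beta^2\theta(1-\theta)>0.$$

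Since $\nu<h\le\frac12$, we get $\sigma<\nu(1-\nu)<h(1-h)$.

In (ii), $\rho=\frac32\beta-1$, $\nu=\frac23$, $\Lambda=2-\frac2{3\beta}$ and $1-\rho-h(1-2\theta)=\beta/2$.

In (iii), $\Lambda=1+2\theta^2/(1+\theta)>1$ and $\sigma\le1/(4\Lambda)$.

In (iv), $(1+\rho)^2(1-\nu\Lambda)=(1-3\alpha)/2$ and $1-\rho-h(1-2\theta)=\frac12$. At $\alpha=\frac13$ we have $k=2$, $\kappa=\frac23$, $\mu=\frac43$ and $\sigma=\frac{81}{512}$. □

One motive for modified inertia in [18] is that $w_n$ is a convex combination. The next result gives the largest gain available from fixed convex combinations. To approach it, the old iterate is used in the averaging step instead of the argument of $T$.

**Corollary 3.3.** *Every stable method (4) with nonnegative coefficients has $k=1$. For fixed $m$, the supremum of $\sigma$ over these methods is*

$$\sigma_m=\max_{t>0}\frac{t(m+1+t)}{(1+t)^3}.$$

*In particular, $\sigma_0=\frac14$, $\sigma_1=\frac2{3\sqrt3}$ and $\sigma_m\sim\frac{4m}{27}$.*

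*Proof.* Write

$$f=\zeta\cdot\frac{1-a(1)}{1-\zeta a(\zeta)}\cdot\frac{b(\zeta)}{b(1)}\cdot c(\zeta).$$

This is the probability generating function of a sum $1+Y_a+Y_b+Y_c$ of independent nonnegative integer variables. By stability the sum is not constant. So $k=1$ and $\kappa$ is its variance.

Let $t_a,t_b,t_c$ be the three means and $t$ their sum, so that $\mu=1+t$. Since $(\zeta a)''(1)\le m(\zeta a)'(1)$, differentiating the second factor twice gives $\operatorname{Var}Y_a\le(m+1)t_a+t_a^2$. Since $Y_b,Y_c\le m$, their variances are at most $mt_b$ and $mt_c$. Hence $\kappa\le t(m+1+t)$ and $\sigma\le\sigma_m$.

Conversely, fix $t>0$, put $\alpha=t/(m+1+t)$, and consider

$$x_{n+1}=\varepsilon x_n+\alpha x_{n-m}+(1-\alpha-\varepsilon)Tx_n,\qquad0<\varepsilon<1-\alpha.$$

The coefficients of $\zeta$ and $\zeta^2$ in $f$ are positive, so the method is stable. As $\varepsilon\to0$, we have $\mu\to1+t$ and $\kappa\to t(m+1+t)$. □

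We turn to variable parameters. The problems in the next theorem do not depend on $\theta_n,\beta_n,\lambda_n$, so these may be chosen with full knowledge of the problem.

**Theorem 3.4.** *Let $N\ge1$.*

(i) *There is a normalized problem, with $T$ a plane rotation, on which (2) gives $\|x_N-Tx_N\|\ge2\varrho_N$ for all $\theta_n,\beta_n\in[0,1]$ and all nondecreasing $\lambda_n\in(0,1]$.*

(ii) *If $N\ge(\tau L)^{-2}$, there is a normalized problem in the plane, with $G$ linear, monotone and $L$-Lipschitz, on which (3) gives $\tau\|Gx_N\|\ge\varrho_N$ for all $\theta_n,\beta_n\in[0,1]$.*

*Both bounds also hold with $w_N$ in place of $x_N$.*

*Proof.* (i) Let $H=\mathbb C$, $x_0=1$, $\phi=\arctan N^{-1/2}$ and $Tx=e^{2i\phi}x$. Put $t_\lambda=1-\lambda+\lambda e^{2i\phi}$ and

$$\Pi=\{r:\operatorname{Re}(e^{-i\phi}r)\ge\cos\phi\},\qquad\Omega_\lambda=\{r\in\Pi:t_\lambda/r\in\Pi\}.$$

The set $\Omega_\lambda$ is the intersection of $\Pi$ with the disc $|r|^2\cos\phi\le\operatorname{Re}(e^{-i\phi}t_\lambda\bar r)$, so it is convex. It contains $1$ and $t_\lambda$, and it is invariant under $r\mapsto t_\lambda/r$.

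These sets increase with $\lambda>0$. Indeed, for $r\in\Pi$,

$$\operatorname{Re}(e^{-i\phi}r)\operatorname{Re}(e^{-i\phi}/r)=\cos^2\phi-\sin^2(\arg r)\le\cos^2\phi.$$

So the affine function $\lambda\mapsto\operatorname{Re}(e^{-i\phi}t_\lambda/r)-\cos\phi$ is nonpositive at $0$. If it is nonnegative at some $\lambda>0$, it stays nonnegative thereafter.

Put $r_n=x_n/x_{n-1}$. Then $r_0=1$ and

$$r_{n+1}=(1-\beta_n)+\beta_n(1-\theta_n)t_{\lambda_n}+\beta_n\theta_n\,t_{\lambda_n}/r_n.$$

By induction, the ratios are well defined and $r_n\in\Omega_{\lambda_n}\subset\Pi$. Also $w_N/x_{N-1}=(1-\theta_N)r_N+\theta_N\in\Pi$. Every point of $\Pi$ has modulus at least $\cos\phi$, so $|x_N|,|w_N|\ge\cos^N\phi$. Both residuals are thus at least $2\sin\phi\cos^N\phi=2\varrho_N$.

(ii) Let $\tau Gx=-iN^{-1/2}x$. Then

$$w-\tau G(w-\tau Gw)=(1+iN^{-1/2}-N^{-1})w=t_\lambda w,\qquad\lambda=\tfrac12(1+N^{-1})\le1.$$

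By the proof of (i), $\tau|Gx_N|$ and $\tau|Gw_N|$ are at least $\tan\phi\cos^N\phi\ge\varrho_N$. □

By Theorem 1.1, the bound in (i) is attained without inertia for every $N$. The bound in (ii) is attained asymptotically, again without inertia.

**Theorem 3.5.** *Fix $\tau,L>0$ with $\tau L<1$, and take $\theta_n=0$, $\beta_n=1$ in (3). The supremum of $\tau\|Gx_N\|$ over all normalized problems with $G:H\to H$ monotone and $L$-Lipschitz is asymptotic to $(eN)^{-1/2}$.*

*Proof.* Only the upper bound remains. Let $x^*=0$ and $\ell=\tau L$. Put

$$g_n=\tau Gx_n,\qquad y_n=x_n-g_n,\qquad d_n=g_n-\tau Gy_n=x_{n+1}-y_n.$$

Monotonicity at the pairs $(y_n,0)$ and $(y_n,y_j)$ gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-\|g_n\|^2+\|d_n\|^2,\tag{19}$$

$$\|x_{n+1}-x_{j+1}\|^2\le\|x_n-x_j\|^2-\|g_n-g_j\|^2+\|d_n-d_j\|^2.\tag{20}$$

The Lipschitz condition gives $\|d_n\|\le\ell\|g_n\|$ and $\|g_{n+1}-\tau Gy_n\|\le\ell\|d_n\|$. As in [9], the residual decreases: monotonicity at $(x_n,x_{n+1})$ yields

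$$\|g_{n+1}\|^2-\|g_n\|^2\le\|g_{n+1}-\tau Gy_n\|^2-\|d_n\|^2\le-(1-\ell^2)\|d_n\|^2.$$

Together with (19), this shows that, uniformly over the problems,

$$\|g_n\|^2+\sum_{j\ge n}\|d_j\|^2=O\big((n+1)^{-1}\big),\qquad\|g_{n+1}-g_n\|\le2\|d_n\|.\tag{21}$$

As in Step 3 above, take any sequence of problems with $N\to\infty$. Pass to pointwise limits $\mathcal A(t)$ of $\|x_{\lfloor Nt\rfloor}\|^2$ and $\mathcal B(t)$ of $N\|g_{\lfloor Nt\rfloor}\|^2$. By (19) and (21), $\mathcal A'\le-\mathcal B$.

Fix a nonnegative $\chi\in C_c^\infty(0,1)$ and an integer $J\ge1$. Put $\chi_n=\chi(n/N)$ and $\delta=(1-D^J)/J$. Use (20) with $j=n-J$, together with $\|N\delta g_n-x_n\|^2\ge0$, to get

$$N\big(\|\delta x_n\|^2-\|\delta x_{n+1}\|^2\big)\ge2\langle\delta g_n,x_n\rangle-N^{-1}\|x_n\|^2-N\|\delta d_n\|^2.\tag{22}$$

By (21), both $-\delta x_n$ and $-\delta x_{n+J}$ equal $g_n+O_J(\sum_{|i|\le J}\|d_{n+i}\|)$. On $n\ge\varepsilon N$, these errors have $\ell^2$-norm $O_{J,\varepsilon}(N^{-1/2})$. Summation by parts therefore gives

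$$N\sum\chi_n\big(\|\delta x_n\|^2-\|\delta x_{n+1}\|^2\big)\to\int\chi'\mathcal B,$$

$$\sum\chi_n\langle\delta g_n,x_n\rangle=-\sum\chi_n\langle g_n,\delta x_{n+J}\rangle+O(N^{-1/2})\to\int\chi\mathcal B.$$

Also $\limsup_NN\sum\chi_n\|\delta d_n\|^2=O(J^{-2})$ by (21), with a constant independent of $J$.

Multiply (22) by $\chi_n$ and sum. Letting $N\to\infty$ and then $J\to\infty$ gives $-\mathcal B'\ge2\mathcal B-\mathcal A$. Thus (8) holds with $k=1$, and Lemma 2.3 gives $\mathcal B(1)\le1/e$. □

Finally, we restore the anchor. Park and Ryu [16] showed that the inertia-free bound of Lemma 2.4 is optimal among deterministic methods. Under the restriction $\beta_n\le\frac12$ of [18], the best asymptotic constant doubles, and it is still attained without inertia.

**Proposition 3.6.** *In (1), let $C=H$, $G=0$, $T_i=T$ and $u=x_0=x_{-1}$. Let the parameters be prescribed, with $\theta_n,\lambda_n\in[0,1]$, $0\le\beta_n\le\frac12$ and $0\le\alpha_n\le1-\beta_n$. Then the supremum of $\|x_N-Tx_N\|$ over normalized nonexpansive problems is at least $(4-o(1))/N$. For $\theta_n=0$, $\lambda_n=1$ and $\alpha_n=\beta_n=\frac{n+1}{2(n+2)}$, it is at most $4/(N+1)$.*

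*Proof.* The last assertion is Lemma 2.4 with $S=\frac12(I+T)$.

For $Tx=tx$ on $\mathbb C$ and $x_0=1$, we have $x_n=\pi_n(t)$, where $\pi_n$ is a polynomial with nonnegative coefficients summing to $1$. Since $\beta_n\le\frac12$, induction gives $\pi_n(r)\le((1+r)/2)^n$ for $r\ge1$.

Fix $\varepsilon>0$, and let $K$ be the least even integer exceeding $(\frac12+\varepsilon)N$. The coefficients of $\pi_N$ of degree at least $K$ sum to at most $r^{-K}((1+r)/2)^N$. For a fixed $r>1$ close to $1$, this is exponentially small.

Let $\tilde\pi$ be the part of $\pi_N$ of degree less than $K$. The trigonometric polynomial $e^{-iK\varphi/2}(1-e^{i\varphi})\tilde\pi(e^{i\varphi})$ has degree at most $K/2$, and its derivative at $0$ has modulus $\tilde\pi(1)=1-o(1)$. Bernstein's inequality gives

$$\max_{|t|=1}|(1-t)\pi_N(t)|\ge(2-o(1))/K.$$

Since $\varepsilon$ is arbitrary, the result follows. □

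**Remark 3.7.**

(i) These are worst-case comparisons. Modified inertia may still help on an individual problem, and Gidel et al. [7] found benefits of negative momentum for certain games.

(ii) We treated the fixed point part and the variational inequality part of (1) separately, with $C=H$. We claim no matching upper bound for their combination, for constrained problems, or for general demimetric mappings.

(iii) In Corollary 3.2(ii), $w_{n+1}=(1-\frac\beta2)Tw_n+\frac\beta2x_n$, so $x_n$ acts as a slowly moving anchor. The related time-varying method of Boţ and Nguyen [3] improves the order $N^{-1/2}$ itself. By Theorem 3.1, no stable method (4) does so.

## 4. Numerical Example

Table 1 evaluates the formula of Corollary 3.2 for method (2). Its last column is the limiting ratio, as the tolerance tends to zero, between the worst-case number of evaluations and that of the method in Theorem 1.1.

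Table 1: Asymptotic worst-case constants of (2).

| $\theta$ | $\beta$ | $\lambda$ | $\sigma$ | $\lim\sqrt N R_N$ | $1/(4\sigma)$ |
|---|---|---|---|---|---|
| $0$ | $1/2$ | $1$ | $1/4$ | 1.213 | 1.00 |
| $1/4$ | $1/2$ | $1$ | $140/729$ | 1.384 | 1.30 |
| $0$ | $1/2$ | $1/3$ | $5/36$ | 1.627 | 1.80 |
| $1/4$ | $1/2$ | $1/3$ | $788/6561$ | 1.750 | 2.08 |
| $-1/2$ | $1/2$ | $1$ | $10/27$ | 0.997 | 0.68 |
| $-17/2$ | $1/10$ | $1$ | $74/27$ | 0.366 | 0.09 |

The fourth row uses the limits of the parameters chosen in [18, Section 4]. Compared with the third row, the modified inertial term costs about 16% more evaluations in the worst case. The last two rows show the effect of reversing its sign.
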